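\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\Bp{\mathcal{B}^p}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Error Bounds for Multi-Kernel Interpolations\\ at Greedy Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye proved that interpolation by the multi-kernel of even order $m$ associated with a $C^{2\gamma}$ kernel has error $O(h^\gamma)$, where $h$ is the fill distance. For the same kernels and targets, we show that adding fewer than $n$ greedy points reduces the bound to $O\big(h^\gamma n^{-1+1/m}(\log n)^{1-2/m}\big)$. The proof uses an $\ell_p$ Bessel inequality that holds for arbitrary scattered points. The resulting power of the number of points is optimal, and the logarithm cannot be removed from the underlying power function estimate.
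\end{abstract}

\section{Introduction}

Scattered data interpolation rebuilds a function $f$ on a domain $\Omega\subseteq\RR^d$ from its values on a finite set $X=\{x_1,\ldots,x_N\}$. The classical method uses a positive definite kernel $\Phi_2$. Building on the reproducing kernel Banach spaces of \cite{XuYe}, Ye \cite{Ye} associated with $\Phi_2$ a multi-kernel $\Phi_m$ and an interpolant $s_{m,X}$ for every even order $m$. The first two interpolants are
\[
s_{2,X}(x)=\sum_{i=1}^Nc_i\Phi_2(x,x_i),\qquad
s_{4,X}(x)=\sum_{i,j,k=1}^Nc_ic_jc_k\Phi_4(x,x_i,x_j,x_k),
\]
where in each case the interpolation conditions determine the coefficients. For $\Phi_2\in C^{2\gamma}$ and $f$ in the Banach space $\mathcal{B}^{m/(m-1)}$, the convergence theorem \cite[Theorem 4.6]{Ye} gives
\begin{equation}\label{eq:Ye}
\norm{f-s_{m,X}}_\infty\le Ch^\gamma,
\end{equation}
where $h$ is the fill distance of $X$. This rate is the same for all $m$, and \cite{Ye} leaves open what is gained by raising the order.

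For $m=2$, it is known that greedy points, that is, successive maximizers of the residual \cite{SW}, do better than \eqref{eq:Ye}. Wenzel, Santin, and Haasdonk \cite{WSH} showed that $n$ such points gain a factor $n^{-1/2}$. In \cite{SWH} they removed a logarithmic loss and obtained the rate $n^{-\gamma/d-1/2}$, which is optimal in general; see \cite{HSWW} for generalized interpolation. These are the closest results that we know. They concern Hilbert spaces and depend on the orthogonality of the Newton expansion \cite{MS}. For $m\ge4$ the interpolant is nonlinear in the data, and this orthogonality is lost.

In this article, we prove a substitute for it in Theorem \ref{thm:bessel}. As a consequence, Theorems \ref{thm:greedy} and \ref{thm:main} show that adding fewer than $n$ greedy points to any set $X$ yields a set $X'$ with
\begin{equation}\label{eq:new}
\norm{f-s_{m,X'}}_\infty\le C\min\{h,n^{-1/d}\}^{\gamma}\,n^{-1+1/m}(\log_24n)^{1-2/m}.
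\end{equation}
The case $n=1$ is \eqref{eq:Ye}, and the case $m=2$ is the Hilbert space rate. For example, $n$ greedy points give
\[
n^{-\gamma/d-1/2}\ \text{ for }m=2,\qquad
n^{-\gamma/d-3/4}(\log n)^{1/2}\ \text{ for }m=4,
\]
and the exponent tends to $-\gamma/d-1$ as $m$ grows. The classical interpolant cannot in general match this, even for the same targets and the best points (Remark \ref{rem:spline}). Theorem \ref{thm:random} gives the same gain in a mean norm for random points.

We also prove lower bounds. By Theorem \ref{thm:power}, no choice of points improves the exponent $-\gamma/d-1+1/m$ in general, and \eqref{eq:Ye} cannot be improved for any $m$ if the points are fixed independently of $f$. By Theorem \ref{thm:log}, the factor $n^{-1+1/m}(\log n)^{1-2/m}$ in Theorem \ref{thm:greedy} is exact, including its logarithm.

\section{Multi-Kernel Interpolants and Bregman Distances}\label{sec:prelim}

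In this section, we recall the setting of \cite{Ye} and record an elementary inequality. Let $\Omega\subseteq\RR^d$ be the closure of a bounded open set. Let $\Phi_2$ be a continuous symmetric kernel on $\Omega$ whose matrices at pairwise distinct points are positive definite. We fix a Mercer expansion
\[
\Phi_2(x,y)=\sum_k\phi_k(x)\phi_k(y),
\]
so the $\phi_k$ are continuous, nonzero, and orthogonal in $L_2(\Omega)$. As in \cite{Ye}, we assume that $\sum_k|\phi_k(x)|<\infty$ for all $x$. We call such a kernel, together with its expansion, \emph{admissible}.

Throughout, $m$ is a positive even integer and
\[
p:=\frac m{m-1},\qquad \theta:=1-\frac2m=\frac{2-p}p,\qquad
C_m:=\frac2{p(p-1)}\in[1,2m].
\]
The multi-kernel is $\Phi_m(z_1,\ldots,z_m):=\sum_k\phi_k(z_1)\cdots\phi_k(z_m)$. Write $\phi(x):=(\phi_k(x))_k$ and $\ip ab:=\sum_ka_kb_k$. The space $\Bp\subseteq C(\Omega)$ consists of the functions $f=\ip\alpha\phi$ with $\norm f_{\Bp}:=\norm\alpha_p<\infty$.

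Let $Jb:=(|b_k|^{m-2}b_k)_k$, a bijection from $\ell_m$ onto $\ell_p$, and let $V_X$ be the span of $\{\phi(x):x\in X\}$. For $b=\sum_ic_i\phi(x_i)\in V_X$, expanding the power $b_k^{m-1}$ gives
\[
\ip{Jb}{\phi(x)}=\sum_{i_1,\ldots,i_{m-1}}c_{i_1}\cdots c_{i_{m-1}}\Phi_m(x,x_{i_1},\ldots,x_{i_{m-1}}).
\]
Thus Ye's construction can be stated as follows.

\begin{proposition}[{\cite[Theorems 4.1 and 4.3]{Ye}}]\label{pro:Ye}
If $f\in\Bp$ and $X\subseteq\Omega$ is finite, then there is exactly one $b_X\in V_X$ such that $s_{m,X}:=\ip{Jb_X}\phi$ agrees with $f$ on $X$. This function has the least $\Bp$ norm among all interpolants.
\end{proposition}

For $X=\emptyset$ we have $s_{m,X}=0$. The classical power function and the fill distance are
\[
P_X(x):=\min_{v\in V_X}\norm{\phi(x)-v}_2,\qquad h_X:=\max_{x\in\Omega}\min_{y\in X}|x-y|,
\]
with $h_\emptyset:=\infty$. Positive definiteness gives $P_X(x)>0$ for $x\notin X$. Smoothness will enter only through the estimate on which \eqref{eq:Ye} rests, namely
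\begin{equation}\label{eq:H}
\norm{P_X}_\infty\le C_\Omega h_X^\gamma\quad\text{for all finite }X\subseteq\Omega.
\end{equation}
By \cite[Theorem 11.13]{Wendland}, this holds if $\gamma\in\NN$, $\Phi_2\in C^{2\gamma}(\Omega\times\Omega)$, and $\Omega$ satisfies an interior cone condition. (That theorem treats small $h_X$; otherwise we use that $P_X$ is bounded.) We allow any real $\gamma>0$ in \eqref{eq:H}.

For $s,t$ in a Euclidean space, put
\[
D(s,t):=|s|^p-|t|^p-p|t|^{p-2}\ip t{s-t},\qquad
\Delta(s,t):=|s-t|^2\max\{|s|,|t|\}^{p-2},
\]
with $D(s,0):=|s|^p$ and $\Delta(0,0):=0$. For sequences, the \emph{Bregman distance} \cite{Bregman} is
\begin{equation}\label{eq:D}
D(a',a):=\sum_kD(a'_k,a_k)=\norm{a'}_p^p-\norm a_p^p-p\ip{a'-a}{J^{-1}a}.
\end{equation}

\begin{proposition}\label{pro:D}
We have $C_m^{-1}\Delta(s,t)\le D(s,t)\le20\Delta(s,t)$.
\end{proposition}

\begin{proof}
Let $\mu:=\max\{|s|,|t|\}>0$. The eigenvalues of the Hessian of $|\cdot|^p$ at $u\ne0$ lie between $p(p-1)|u|^{p-2}$ and $p|u|^{p-2}$. Since $p>1$, Taylor's formula with integral remainder holds on every segment. On the segment from $t$ to $s$ we have $|u|\le\mu$, which gives the lower bound. If $|s-t|\le\mu/2$, then $|u|\ge\mu/2$ there, which gives the upper bound. Otherwise $D(s,t)\le5\mu^p\le20\Delta(s,t)$.
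\end{proof}

\section{Nested Interpolants and Square Functions}

In this section, we estimate how the coefficients of the interpolant move when points are added. Let $f\in\Bp$, let $n\ge1$, and let $X_0\subseteq X_1\subseteq\cdots\subseteq X_n$ be finite subsets of $\Omega$. Put
\[
a^j:=Jb_{X_j},\qquad E_j:=\norm{a^j}_p^p,\qquad E:=\norm f_{\Bp}^p.
\]
Proposition \ref{pro:Ye} gives $E_j\le E$. For $i\le j$, the interpolants on $X_i$ and $X_j$ agree on $X_i$. Hence $a^j-a^i$ is orthogonal to $V_{X_i}$, which contains $J^{-1}a^i$. By \eqref{eq:D} we obtain the Pythagorean identity $D(a^j,a^i)=E_j-E_i$, and Proposition \ref{pro:D} gives
\begin{equation}\label{eq:pyth}
\sum_k\Delta(a^j_k,a^i_k)\le C_m(E_j-E_i),\quad\text{for }0\le i\le j\le n.
\end{equation}
This is enough to run the dyadic argument of Rademacher and Menshov for orthogonal series (see \cite{KS}).

\begin{proposition}\label{pro:max}
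If $a_k^*:=\max_{0\le j\le n}|a^j_k|$, then $\sum_k(a_k^*)^p\le C_m(\log_24n)^2E$.
\end{proposition}

\begin{proof}
Let $u^j_k:=|a^j_k|^{p/2}$. Since $1-r^{p/2}\le1-r$ for $0\le r\le1$, we have $(|s|^{p/2}-|t|^{p/2})^2\le\Delta(s,t)$. Thus \eqref{eq:pyth} shows that $\norm{u^j-u^i}_2^2\le C_m(E_j-E_i)$ for $i\le j$. For integers $0\le l\le\log_2n$, define
\[
U^l_k:=\Big(\sum_{1\le r\le n/2^l}\big(u_k^{r2^l}-u_k^{(r-1)2^l}\big)^2\Big)^{1/2}.
\]
The energies telescope, so $\norm{U^l}_2^2\le C_mE$. The binary expansion of $j\le n$ splits $[0,j]$ into dyadic intervals, at most one of each length. Hence $(a_k^*)^{p/2}\le u^0_k+\sum_lU^l_k$. The right side is a sum of at most $\log_24n$ sequences, each of $\ell_2$ norm at most $(C_mE)^{1/2}$.
\end{proof}

Now let $\delta^j:=a^j-a^{j-1}$, and define the \emph{square function} by $S_k:=\big(\sum_{j=1}^n(\delta^j_k)^2\big)^{1/2}$.

\begin{proposition}\label{pro:square}
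We have $\sum_kS_k^p\le C_m(\log_24n)^{2-p}E$.
\end{proposition}

\begin{proof}
Let $W_k:=\sum_{j=1}^n\Delta(a^j_k,a^{j-1}_k)$. Then $S_k^2\le(a_k^*)^{2-p}W_k$, and $\sum_kW_k\le C_mE$ by \eqref{eq:pyth}. H\"older's inequality gives
\[
\sum_kS_k^p\le\Big(\sum_k(a_k^*)^p\Big)^{1-p/2}\Big(\sum_kW_k\Big)^{p/2},
\]
and Proposition \ref{pro:max} finishes the proof.
\end{proof}

The next inequality is a form of the standard bound of a Schatten $p$-norm by Euclidean column norms. It lets us pass from the Mercer coordinates to any orthonormal system.

\begin{proposition}\label{pro:ON}
If $q^1,\ldots,q^n$ are orthonormal in $\ell_2$, then $\sum_{j=1}^n|\ip{\delta^j}{q^j}|^p\le\sum_kS_k^p$.
\end{proposition}

\begin{proof}
Write $|q^j_k|=|q^j_k|^\theta|q^j_k|^{2/m}$. H\"older's inequality with exponents $p$ and $m$ gives
\[
|\ip{\delta^j}{q^j}|^p\le\sum_k|\delta^j_k|^p|q^j_k|^{2-p}.
\]
For fixed $k$ we have $\sum_j(q^j_k)^2\le1$. A second use of H\"older's inequality therefore gives $\sum_j|\delta^j_k|^p|q^j_k|^{2-p}\le S_k^p$. It remains to sum over $k$.
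\end{proof}

\section{Bessel Inequalities, Greedy Points, and Error Analysis}

In this section, we prove the upper bounds. The proof of \eqref{eq:Ye} in \cite{Ye} bounds a single quotient $|f(x)-s_{m,X}(x)|/P_X(x)$ by $2\norm f_{\Bp}$. Along any sequence of points, we can bound the $\ell_p$ norm of all these quotients at a logarithmic cost.

\begin{theorem}\label{thm:bessel}
Let $f\in\Bp$, let $X_0\subseteq\Omega$ be finite, and let $x_1,\ldots,x_n\in\Omega\setminus X_0$ be pairwise distinct. If $X_j:=X_0\cup\{x_1,\ldots,x_j\}$, then
\[
\sum_{j=1}^n\left|\frac{f(x_j)-s_{m,X_{j-1}}(x_j)}{P_{X_{j-1}}(x_j)}\right|^p
\le C_m(\log_24n)^{2-p}\norm f_{\Bp}^p.
\]
\end{theorem}

\begin{proof}
The Gram--Schmidt process gives orthonormal vectors $q^1,\ldots,q^n$ with
\[
\phi(x_j)-P_{X_{j-1}}(x_j)q^j\in V_{X_{j-1}}.
\]
The vector $\delta^j$ is orthogonal to $V_{X_{j-1}}$, and $s_{m,X_j}(x_j)=f(x_j)$. Hence
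\[
f(x_j)-s_{m,X_{j-1}}(x_j)=\ip{\delta^j}{\phi(x_j)}=P_{X_{j-1}}(x_j)\ip{\delta^j}{q^j}.
\]
Now apply Propositions \ref{pro:ON} and \ref{pro:square}.
\end{proof}

\begin{definition}
The sets $X_j=X_{j-1}\cup\{x_j\}$ are \emph{greedy} for $f$ if each $x_j$ maximizes $|f-s_{m,X_{j-1}}|$ over $\Omega$. The finite initial set $X_0$ is arbitrary and may be empty.
\end{definition}

We pass from Theorem \ref{thm:bessel} to the uniform error by geometric means, as \cite{WSH} does for $m=2$.

\begin{theorem}\label{thm:greedy}
If the sets $X_j$ are greedy for $f\in\Bp$, then for all $n\ge1$,
\[
\min_{0\le j<n}\norm{f-s_{m,X_j}}_\infty
\le2m\,n^{-1+1/m}(\log_24n)^{1-2/m}\norm{P_{X_0}}_\infty\norm f_{\Bp}.
\]
\end{theorem}

\begin{proof}
We may assume that the left side is positive. Then $x_j\notin X_{j-1}$ for $1\le j\le n$. Let $G_n:=\prod_{j=1}^nP_{X_{j-1}}(x_j)^{1/n}$. The greedy rule, the inequality of arithmetic and geometric means, and Theorem \ref{thm:bessel} give
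\begin{equation}\label{eq:GM}
\prod_{j=0}^{n-1}\norm{f-s_{m,X_j}}_\infty^{1/n}
\le C_m^{1/p}n^{-1/p}(\log_24n)^\theta\,G_n\norm f_{\Bp}.
\end{equation}
Finally, $G_n\le\norm{P_{X_0}}_\infty$ and $C_m^{1/p}\le2m$.
\end{proof}

We can now prove \eqref{eq:new}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:H} holds, for instance that $\Phi_2\in C^{2\gamma}(\Omega\times\Omega)$ with $\gamma\in\NN$ and $\Omega$ satisfies an interior cone condition. If the sets $X_j$ are greedy for $f\in\Bp$ and $h:=h_{X_0}$, then for all $n\ge1$,
\[
\min_{0\le j<n}\norm{f-s_{m,X_j}}_\infty
\le Cm\,\min\{h,n^{-1/d}\}^\gamma\,n^{-1+1/m}(\log_24n)^{1-2/m}\norm f_{\Bp},
\]
where $C$ depends only on $\Omega$, $\Phi_2$, and $\gamma$.
\end{theorem}

\begin{proof}
The bound with $h^\gamma$ follows from Theorem \ref{thm:greedy}. By \eqref{eq:GM}, it remains to show that $G_n\le Cn^{-\gamma/d}$. Such a bound is derived in \cite{SWH} from the entropy estimate of \cite{LS}. We deduce it directly from \eqref{eq:H}.

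Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of the Gram matrix of $\phi(x_1),\ldots,\phi(x_n)$. Deleting $X_0$ can only increase the power functions, so $G_n^{2n}\le\mu_1\cdots\mu_n$. Since $\Omega$ is bounded, for each $k\ge1$ it contains a set $Y$ of at most $k$ points with $h_Y\le Ck^{-1/d}$. The tail $\sum_{j>k}\mu_j$ is the least sum of squared distances from the vectors $\phi(x_i)$ to a subspace of dimension at most $k$. Thus
\[
\sum_{j>k}\mu_j\le\sum_{i=1}^nP_Y(x_i)^2\le Cnk^{-2\gamma/d}.
\]
Taking $k=\lfloor j/2\rfloor$ gives $\mu_j\le Cnj^{-1-2\gamma/d}$ for $j\ge2$, and the trace gives the same for $j=1$. Since $n!\ge(n/e)^n$, we conclude that $G_n^2\le Cn^{-2\gamma/d}$.
\end{proof}

A set with small fill distance $h$ already has at least a constant multiple of $h^{-d}$ points. With $n=\lceil h^{-d}\rceil$, Theorem \ref{thm:main} therefore replaces the rate $h^\gamma$ by
\[
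h^{\gamma+d(1-1/m)}|\log h|^{1-2/m}
\]
at the cost of a constant factor in the number of interpolation points. The greedy rule inspects $f$ away from the selected points, so it saves interpolation points rather than evaluations of $f$. For the error in a mean norm, no such inspection is needed.

\begin{theorem}\label{thm:random}
Suppose that \eqref{eq:H} holds and $f\in\Bp$. Let $X_0$ be a finite set with fill distance $h$, let $x_1,\ldots,x_n$ be independent with a common law $\nu$ on $\Omega$, and let $X_j:=X_0\cup\{x_1,\ldots,x_j\}$. Then
\[
\Big(\frac1n\sum_{j=0}^{n-1}\mathbb{E}\norm{f-s_{m,X_j}}_{L_p(\nu)}^p\Big)^{1/p}
\le2mC_\Omega h^\gamma n^{-1+1/m}(\log_24n)^{1-2/m}\norm f_{\Bp}.
\]
\end{theorem}

\begin{proof}
A point $x_j\in X_{j-1}$ has zero residual and does not change the interpolant. Hence, for every outcome, Theorem \ref{thm:bessel} gives
\[
\sum_{j=1}^n|f(x_j)-s_{m,X_{j-1}}(x_j)|^p\le C_m(\log_24n)^{2-p}(C_\Omega h^\gamma)^p\norm f_{\Bp}^p.
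\]
Take expectations and use that $x_j$ is independent of $X_{j-1}$.
\end{proof}

\begin{remark}\label{rem:spline}
The space $\Bp$ shrinks as $m$ grows, but this alone does not explain the better rate. Let $\Omega=[0,1]$, let $\tau\ge2$ be an integer, and take $\phi_0=1$ and $\phi_k(x)=k^{-\tau}\cos k\pi x$ for $k\ge1$. We have $\norm{g^{(\tau)}}_{L_2}\le\pi^\tau\norm g_{\mathcal{B}^2}$, and $P_X(x)$ is the largest value $g(x)$ with $g|_X=0$ and $\norm g_{\mathcal{B}^2}\le1$. So Rolle's theorem gives \eqref{eq:H} with $\gamma=\tau-1/2$, and Theorem \ref{thm:main} gives the rate $n^{-\tau-1/2+1/m}(\log n)^{1-2/m}$ on the unit ball of $\Bp$.

In contrast, for any $n$ points, $s_{2,X}$ is a piecewise polynomial of degree at most $2\tau$ with at most $n+1$ pieces, by the Fourier series of the Bernoulli polynomials. Let $f=\phi_k$ with $k=(2\tau+2)(n+1)$, so that $\norm f_{\Bp}=1$. One piece contains $2\tau+2$ consecutive extrema of $f$, and $s_{2,X}$ cannot alternate in sign at all of them. Hence $\norm{f-s_{2,X}}_\infty\ge k^{-\tau}\ge cn^{-\tau}$ for every choice of $n$ points.
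\end{remark}

\section{Lower Bounds and Optimal Orders}

In this section, we show that the preceding estimates are sharp. We take $\Omega=[0,1]^d$ and begin with the powers of $n$.

\begin{theorem}\label{thm:power}
If $\gamma\in\NN$ and $0<\omega_n\to0$, then there is an admissible kernel $\Phi_2\in C^{2\gamma}(\Omega\times\Omega)$ such that the following hold for infinitely many $n$ and all even $m$.
\begin{enumerate}
\item[(i)] For every $X$ with $|X|\le n$, there is an $f$ with $\norm f_{\Bp}=1$ and $\norm{f-s_{m,X}}_\infty\ge\omega_nn^{-\gamma/d}$.
\item[(ii)] There is an $f$ with $\norm f_{\Bp}=1$ such that $\norm{f-s_{m,X}}_\infty\ge\omega_nn^{-\gamma/d-1+1/m}$ for every $X$ with $|X|\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with mean zero. Choose increasing even integers $N_l$ such that $n_l:=N_l^d/2$ satisfies $\omega_{n_l}\le4^{-l(\gamma+1)}$ for $l\ge1$. Split $[2^{-l},2^{1-l}]^d$ into $2n_l$ cubes of side $h_l:=2^{-l}/N_l$. On each cube place a rescaled copy of $\psi$, multiplied by $t_l:=2^{-l}h_l^\gamma$. These bumps have disjoint supports. The sum of $\phi_k(x)\phi_k(y)$ over the bumps $\phi_k$ of level $l$ has $C^{2\gamma}$ norm $O(4^{-l})$.

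To complete the system, take a sequence of smooth functions that is dense in $C(\Omega)$, each of them constant near the origin. Each is orthogonal to all but finitely many bumps. Subtract the projections onto the bumps, orthogonalize, discard zeros, and scale the $k$th remaining function to have $C^{2\gamma}$ norm at most $2^{-k}$. With the bumps, this gives an orthogonal system whose span is dense in $C(\Omega)$. It therefore defines an admissible kernel of class $C^{2\gamma}$.

If $|X|\le n_l$, then some bump $\phi_k$ of level $l$ vanishes on $X$. The $k$th coordinates of $b_X$ and $Jb_X$ are then zero. For $f=\ip\alpha\phi$, integrating $f-s_{m,X}$ against $\phi_k$ gives
\[
\norm{f-s_{m,X}}_\infty\ge|\alpha_k|\frac{\int\phi_k^2}{\int|\phi_k|}
=c\,|\alpha_k|\,2^{-l(\gamma+1)}n_l^{-\gamma/d},
\]
where $c>0$ depends only on $\psi$, $\gamma$, and $d$. For (i), take $f=\phi_k$. For (ii), take $(2n_l)^{-1/p}$ times the sum of all bumps of level $l$. Both claims follow for large $l$.
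\end{proof}

For the logarithm, we use a travelling logarithmic peak, the shape behind Menshov's examples for orthogonal series \cite{KS}. At the peak, a coefficient can change by about $(\log n)^\theta$ at a bounded cost in Bregman distance. The greedy rule will be made to spend its steps there.

From now on $m\ge4$, and the constants in $\lesssim$ and $\asymp$ depend only on $m$. A \emph{block space} is a finite direct sum of finite-dimensional Euclidean spaces. For its vectors we define $\norm\cdot_p$, $\norm\cdot_m$, $J$, and $D$ as in Section \ref{sec:prelim}, reading $|a_k|$ as the Euclidean norm of the $k$th block. Put
\[
Q_a(y):=\sum_k|y_k|^2\max\{|a_k|,|y_k|\}^{p-2},
\]
where terms with $y_k=0$ are zero. Each term increases with $|y_k|$ and grows by a factor at most $4$ when $y_k$ is doubled. Together with Proposition \ref{pro:D}, the definition gives
\begin{equation}\label{eq:Q}
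D(a+y,a)\asymp Q_a(y),\qquad Q_a(y+y')\le4Q_a(y)+4Q_a(y'),\qquad Q_a(ty)\le|t|Q_a(y)
\end{equation}
for $|t|\le1$.

\begin{proposition}\label{pro:wave}
Let $T\ge3$ be an integer and $0<\varepsilon\le1$. Let $Y$ be the block space with $3T+1$ planar blocks and one block of dimension $T+1$. There are vectors $a^j,v^j\in Y$ and coordinate unit vectors $\zeta^j$ in distinct planar blocks, $0\le j\le T$, with the following properties, where $Z^j:=\ip{a^j}{\zeta^j}\zeta^j$ and $Q_j:=Q_{a^j}$.
\begin{enumerate}
\item[(a)] The vectors $v^0,\ldots,v^T,\zeta^0,\ldots,\zeta^T$ are linearly independent, $J^{-1}a^j$ lies in the span of $v^0,\ldots,v^j$, and
\[
\ip{a^j}{v^i}=1_{\{i\le j\}},\qquad\norm{a^j}_p^p\asymp T.
\]
\item[(b)] We have $\ip{a^i}{\zeta^j}=0$ for $i\ne j$ and $\ip{v^i}{\zeta^j}=0$ for $i<j$. Moreover,
\[
|Z^j|\asymp\varepsilon(\log T)^\theta,\qquad0\le\ip{Z^j}{v^j}\lesssim\varepsilon^2,\qquad Q_j(Z^j)\asymp\varepsilon^2.
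\]
\item[(c)] We have $\norm{v^j}_m\lesssim1$ for all $j$, and $Q_j(a^j-a^{j-1})\lesssim1$ for $j\ge1$. For all $y\in Y$, $i\ge1$, and $j\ge0$,
\[
|\ip y{v^i}|\lesssim\varepsilon^{-1}Q_j(y)+\varepsilon.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first construct the peak. For $1\le r\le T$, let $L_r:=\log(eT/r)$ and $\beta_r:=r^{-1}L_r^{-\theta}$. Both sequences decrease. For $k\in\mathbb{Z}$, let $B(k):=\sum_{|k|<r\le T}\beta_r$. Comparison with an integral gives $B(r-1)\lesssim L_r^{2/m}$ and $B(0)\asymp L_1^{2/m}$. Put
\[
z:=\varepsilon L_1^{-\theta},\qquad w:=\big(B(0)^2+z^2\big)^{(m-2)/2}\asymp L_1^{2\theta},
\]
so that $wz^2\asymp\varepsilon^2$. Index the planar blocks by $-T\le k\le2T$ and define
\[
u^j_k:=\big(B(k-j),\,z1_{\{k=j\}}\big),\quad\text{for }0\le j\le T.
\]
Let $\zeta^j$ be the second unit vector of block $j$. Let $A(k):=B(k)^{m-1}$ for $k\ne0$ and $A(0):=wB(0)$. Then
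\[
\ip{Ju^j}{u^i}=R(i-j),\qquad\text{where }R:=A*B+wz^21_{\{0\}}
\]
is even and finitely supported.

Next we bound the Fourier series of $R$. The sequences $B$ and $B^{m-1}$ are convex and nonincreasing for $k\ge0$, and $0\le A(0)-B(0)^{m-1}\lesssim B(0)^{m-3}z^2\lesssim1$. Thus the differences $A(r-1)-A(r)$ are nonnegative and nonincreasing, and by the mean value theorem they are $\lesssim L_r^\theta/r$. Let $G$ be $A$ or $B$, and let $g_r:=G(r-1)-G(r)$. For $0<\xi\le\pi$,
\[
\widehat G(\xi)=\sum_{r=1}^Tg_r\frac{\sin((r-1/2)\xi)}{\sin(\xi/2)}.
\]
Set $N:=\min\{T,\lceil1/\xi\rceil\}$. The terms with $r\le N$ contribute at most $\sum_{r\le N}2rg_r$ in modulus. If $N<T$, summation by parts bounds the rest by $g_N/\sin^2(\xi/2)\lesssim N^2g_N$. Since $\sum_{r\le N}L_r^{\pm\theta}\lesssim NL_N^{\pm\theta}$, we obtain
\[
|\widehat A(\xi)|\lesssim NL_N^\theta,\qquad|\widehat B(\xi)|\lesssim NL_N^{-\theta},\qquad
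|\widehat R(\xi)|\lesssim N^2\lesssim(T^{-2}+\xi^2)^{-1}.
\]

Let $\kappa:=1-1/T$, so that $1\le\kappa^{-j}\le4$ for $0\le j\le T$. The Fourier series of $(T\kappa^{|k|})_k$ is
\[
\frac{T(1-\kappa^2)}{(1-\kappa)^2+4\kappa\sin^2(\xi/2)}\ge(T^{-2}+\xi^2)^{-1}.
\]
Hence, for a constant $\Lambda\ge1$ depending only on $m$, the matrix $\big(\Lambda T\kappa^{|i-j|}-R(i-j)\big)_{i,j=0}^T$ is positive definite. It is the Gram matrix of linearly independent vectors $g^0,\ldots,g^T\in\RR^{T+1}$ of a common length $\rho$. Define $b^j:=u^j\oplus\rho^{-\theta}g^j\in Y$. Then $Jb^j=Ju^j\oplus\rho^\theta g^j$, and so
\begin{equation}\label{eq:markov}
\ip{Jb^j}{b^i}=\Lambda T\kappa^{|i-j|}.
\end{equation}
Finally, put
\[
a^j:=\kappa^{-j}Jb^j,\qquad v^0:=\frac{b^0}{\Lambda T},\qquad
v^i:=\frac{\kappa^i(b^i-\kappa b^{i-1})}{\Lambda(1+\kappa)}\quad\text{for }i\ge1.
\]
Property (a) follows from \eqref{eq:markov} and the independence of the $g^j$. Property (b) follows from $\ip{b^i}{\zeta^j}=z1_{\{i=j\}}$, $Z^j=\kappa^{-j}wz\zeta^j$, and $|a^j_j|^{2-p}\asymp w$.

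For (c), we claim that
\begin{equation}\label{eq:weight}
\sum_k|v^i_k|^2|b^j_k|^{m-2}\lesssim1,\quad\text{for }i\ge1,\ j\ge0.
\end{equation}
Write $b^i-\kappa b^{i-1}=(b^i-b^{i-1})+b^{i-1}/T$. By H\"older's inequality and \eqref{eq:markov}, the last term contributes at most $\Lambda/T$. In $b^i-b^{i-1}$, the large block contributes
\[
|g^i-g^{i-1}|^2=2\Lambda-2\big(R(0)-R(1)\big)\le2\Lambda,
\]
because $R(1)\le R(0)$ by H\"older's inequality. The second planar coordinates contribute at most $2wz^2$. The nonzero first planar coordinates have moduli $\beta_1,\ldots,\beta_T$, each occurring twice. The weight $|u^j_k|^{m-2}$ is $\lesssim L_{|k-j|+1}^{2\theta}$ for $|k-j|<T$ and is zero otherwise. By the rearrangement inequality, these coordinates contribute $\lesssim\sum_r\beta_r^2L_r^{2\theta}\le\sum_rr^{-2}$. This proves \eqref{eq:weight}.

Since $|v^i_k|\le|b^i_k|+|b^{i-1}_k|$, \eqref{eq:weight} implies $\norm{v^i}_m\lesssim1$ for $i\ge1$. For $i=0$ this is clear. According to whether $|y_k|<|a^j_k|$ or not, use
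\[
|y_k||v^i_k|\le\varepsilon^{-1}|y_k|^2|a^j_k|^{p-2}+\varepsilon|v^i_k|^2|a^j_k|^{2-p}
\quad\text{or}\quad
|y_k||v^i_k|\le\varepsilon^{-1}|y_k|^p+\varepsilon|v^i_k|^m.
\]
As $|a^j_k|^{2-p}\asymp|b^j_k|^{m-2}$, summing over $k$ gives the bound for $\ip y{v^i}$. Lastly, $\norm{a^{j-1}}_p\le\norm{a^j}_p$, so \eqref{eq:Q}, \eqref{eq:D}, and \eqref{eq:markov} give
\[
Q_j(a^j-a^{j-1})\lesssim D(a^{j-1},a^j)\lesssim\ip{a^j-a^{j-1}}{b^j}=\Lambda(1+\kappa)\kappa^{-j}\lesssim1.\qedhere
\]
\end{proof}

The next proposition turns a finite family of vectors into an admissible kernel.

\begin{proposition}\label{pro:real}
If $F_1,\ldots,F_N\in\RR^K$ are linearly independent and $\delta>0$, then there are an admissible $C^\infty$ kernel and points $x_1^*,\ldots,x_N^*\in\Omega$ such that $\phi(x_i^*)=(F_i,0,0,\ldots)$ and $\sum_{k>K}\phi_k^2\le1$. At every other point $x$, the vector $(\phi_k(x))_{k\le K}$ either equals $tF_i$ for some $i$ and $0\le t<1$, or has Euclidean norm at most $\delta$.
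\end{proposition}

\begin{proof}
Fix smooth orthonormal functions $\chi=(\chi_1,\ldots,\chi_K)^{\mathsf T}$ supported in one half of $\Omega$. In the other half, take disjointly supported translates $\psi_i$ of a narrow smooth bump, with $\psi_i(x_i^*)=1$ and $0\le\psi_i<1$ elsewhere. Let $\eta:=\int\psi_i^2$, $G:=\sum_iF_iF_i^{\mathsf T}$, and $\lambda>\norm G$. The functions
\[
(\phi_k)_{k\le K}:=\sum_i\psi_iF_i+\sqrt\eta\,(\lambda\,\mathrm{Id}-G)^{1/2}\chi
\]
have Gram matrix $\eta\lambda\,\mathrm{Id}$. For small $\eta$, the last term has norm at most $\delta$ everywhere.

Let $H$ be the space of smooth functions that vanish at all $x_i^*$ and are orthogonal to $\phi_1,\ldots,\phi_K$. Orthogonalize a uniformly dense sequence in $H$, discard zeros, and scale the resulting functions $\phi_k$, $k>K$, so that $\norm{\phi_k}_{C^k}\le2^{-k}$. Only positive definiteness remains to be checked. A finitely supported measure that annihilates all $\phi_k$ annihilates $H$. It is therefore a combination of the point masses at the $x_i^*$ and the measures $\phi_k\,dx$, $k\le K$. Being atomic, it is supported on the $x_i^*$, and it vanishes because the $F_i$ are independent.
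\end{proof}

\begin{theorem}\label{thm:log}
If $m\ge4$ is even, then there is a $c>0$, depending only on $m$, with the following property. For every large $n$, there are an admissible $C^\infty$ kernel and a nonzero $f\in\Bp$ such that all greedy sets with $X_0=\emptyset$ satisfy
\[
\min_{0\le j<n}\norm{f-s_{m,X_j}}_\infty\ge c\,n^{-1+1/m}(\log n)^{1-2/m}\norm{P_{X_0}}_\infty\norm f_{\Bp}.
\]
\end{theorem}

\begin{proof}
We first run the greedy rule in a block space. Take the vectors of Proposition \ref{pro:wave}, with $T$ large and $\varepsilon$ a small constant to be fixed below. Put $M:=T^{m+1}$, $\sigma:=\frac14\min_j|Z^j|$, and $v^{-1}:=0$. In $Y^M$ the target is $\alpha:=(a^T,\ldots,a^T)$, and there are two kinds of data vectors:
\begin{itemize}
\item the \emph{main vector} of index $i$ is $\frac\sigma M(v^i-v^{i-1},\ldots,v^i-v^{i-1})$, for $0\le i\le T$;
\item the \emph{side vector} $(i,l)$, of index $i$, is $\zeta^i$ placed in the $l$th copy of $Y$, for odd $i<T$ and $1\le l\le M$.
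\end{itemize}
These vectors are linearly independent by (a). The interpolant $a$ minimizes $\norm a_p$ subject to $\ip{\alpha-a}F=0$ for all selected data vectors $F$. By Lagrange multipliers, $J^{-1}a$ lies in their span. The rule then selects a data vector $F$ whose residual $\ip{\alpha-a}F$ has the largest modulus. Initially the main vector of index $0$ has residual $\sigma$, and all other residuals vanish.

Suppose that the selected main vectors are those of index $0,\ldots,j$, where $j<T$, and that all selected side vectors have index at most $j$. Let $\Gamma$ be the set of $l$ for which $(j,l)$ is selected. Write the interpolant as $(a^j+y_l)_{l=1}^M$. By (a), the main constraints say that $\sum_l\ip{y_l}{v^i}=0$ for $i\le j$. They imply $\sum_l\ip{y_l}{J^{-1}a^j}=0$. Thus the interpolant also minimizes $\sum_lD(a^j+y_l,a^j)$ under the constraints. We claim that
\begin{equation}\label{eq:pert}
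\sum_{l=1}^MQ_j(y_l)\lesssim\varepsilon^2|\Gamma|.
\end{equation}
If $\Gamma=\emptyset$, then $y_l=0$ is feasible and the claim holds. Otherwise $j$ is odd. Let $\eta:=\ip{Z^j}{v^j}\lesssim\varepsilon^2$, and take $\varepsilon$ small enough that $\eta\le1/2$. The vector $W:=a^j-a^{j-1}-Z^j$ is orthogonal to $v^i$ for $i<j$ and to $\zeta^i$ for all odd $i$. Also $\ip W{v^j}=1-\eta$ and $Q_j(W)\lesssim1$. Hence
\[
y'_l:=-1_{\{l\in\Gamma\}}Z^j+tW,\qquad t:=\frac{|\Gamma|}M\cdot\frac\eta{1-\eta}\in[0,1],
\]
is feasible. Minimality and \eqref{eq:Q} give
\[
\sum_lQ_j(y_l)\lesssim\sum_lQ_j(y'_l)\lesssim|\Gamma|Q_j(Z^j)+MtQ_j(W)\lesssim\varepsilon^2|\Gamma|,
\]
which is \eqref{eq:pert}.

Let $\bar y:=M^{-1}\sum_ly_l$. By (c) and \eqref{eq:pert}, $|\ip{\bar y}{v^i}|\lesssim\varepsilon$ for all $i$. We fix $\varepsilon$, depending only on $m$, so that this is at most $1/8$. The main vector of index $i$ has residual
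\[
\sigma\big(1_{\{i=j+1\}}-\ip{\bar y}{v^i-v^{i-1}}\big).
\]
This lies in $[3\sigma/4,5\sigma/4]$ for $i=j+1$, and has modulus at most $\sigma/4$ otherwise. A side vector of index greater than $j$ has residual zero, because the target and all selected vectors, and hence the interpolant, vanish in its coordinate. So the next selection is the main vector of index $j+1$ or a side vector of index at most $j$. By induction, our supposition persists until the main vector of index $T$ is selected. Until then the largest residual is at least $3\sigma/4$.

Now let $j$ be odd, and consider the step at which the main vector of index $j+1$ is selected. Every side vector $(j,l)$ then has residual of modulus at most $5\sigma/4\le|Z^j|/2$. This forces $|\ip{y_l}{\zeta^j}|\ge|Z^j|/2$, so $Q_j(y_l)\ge Q_j(Z^j)/4\gtrsim\varepsilon^2$ for every $l$. By \eqref{eq:pert}, $|\Gamma|\gtrsim M$. Summing over odd $j$, at least $c_1MT$ selections precede that of the main vector of index $T$, where $c_1>0$ depends only on $m$. Given a large $n$, take the least $T$ with $c_1T^{m+2}\ge n$. Then
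\begin{equation}\label{eq:size}
\norm\alpha_p\asymp(MT)^{1/p}\asymp n^{1/p},\qquad\sigma\asymp(\log n)^\theta.
\end{equation}

It remains to pass to a kernel. We use Hilbert's identity in the following form (see \cite{LV}): for even $m$, the Euclidean space $\RR^r$ embeds linearly and isometrically into $\ell_m^N$ for some $N\le\binom{r+m-1}m\le r^m$. Applying it to each block gives a linear isometry $I:(Y^M,\norm\cdot_m)\to\ell_m^K$. Differentiating $\norm{Ib}_m^m=\norm b_m^m$ gives
\begin{equation}\label{eq:iso}
\ip{JIb}{IF}=\ip{Jb}F,\quad\text{for }b,F\in Y^M.
\end{equation}
A side vector has $\norm{IF}_2\le2^{m/2}$. Each copy of $Y$ occupies $\lesssim T^m$ coordinates, so by (c) a main vector has $\norm{IF}_2\lesssim\sigma M^{-1/2}T^{m/2}\lesssim1$.

Apply Proposition \ref{pro:real} to the vectors $IF$, with $\delta\le1$ and $2\delta\norm\alpha_p<\sigma/2$. Then $\norm{P_\emptyset}_\infty\lesssim1$. Let $f$ have coefficients $(JIJ^{-1}\alpha,0,0,\ldots)$, so that $\norm f_{\Bp}=\norm\alpha_p$. Suppose that $X$ consists of points $x_i^*$. By \eqref{eq:iso} and the uniqueness in Proposition \ref{pro:Ye}, the values of $f-s_{m,X}$ at the points $x_i^*$ are the residuals studied above. The coefficients of $f-s_{m,X}$ vanish beyond the $K$th and have $\ell_2$ norm at most $2\norm f_{\Bp}$. So at any other point, $f-s_{m,X}$ is either one of these residuals times a factor in $[0,1)$, or has modulus less than $\sigma/2$.

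The greedy rule on $\Omega$ therefore follows the rule in $Y^M$, and $\norm{f-s_{m,X_j}}_\infty\ge3\sigma/4$ for all $j<n$. With \eqref{eq:size}, this proves the theorem.
\end{proof}

Since Theorem \ref{thm:greedy} was deduced from Theorem \ref{thm:bessel}, the power $2-p$ of the logarithm in the Bessel inequality is also optimal. The kernel in Theorem \ref{thm:log} depends on $n$. We do not know whether the logarithm in Theorem \ref{thm:main} is needed for a fixed smooth kernel, or whether another selection rule avoids it.

\end{document}
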